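# Universal One-Bit Watermarking for Arbitrary Norms and Additive Attacks: Positive Error Exponents and the Worst-Case Price of Blind Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-bit watermarking when distortion is measured by an arbitrary known norm on $\mathbb R^n$. The embedder may move the host by at most $1$. The attacker adds a vector of norm at most $A\ge2$, chosen independently of a secret key. The host is arbitrary, and neither key length nor complexity is limited. We prove that every norm admits a blind scheme whose false-positive and false-negative exponents are both at least $\exp(-CA^2\ln A)$, where $C$ is an absolute constant. We then construct norms for which the best blind false-positive exponent, subject to a vanishing false-negative probability, is $\exp(-\Theta(A^2))$ as $A$ grows. The first result is therefore optimum up to the factor $\ln A$. If the detector knows the host, the corresponding exponent is at least $\frac12\ln(1+A^{-2})$ for every norm, with equality for the Euclidean norm. Thus host interference never makes watermarking impossible in this model, but for some norms it costs a factor that is exponential in the attack power.

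**Index Terms:** Watermarking, blind detection, error exponents, dirty paper coding, normed spaces.

## I. Introduction

Side-informed watermarking grew out of Costa's discovery [1] that Gaussian interference known to the transmitter costs nothing in capacity. The host signal of a watermarking system is interference of this kind [2], [3], and two expectations have been built on the analogy. The first is that a weak watermark can survive a much stronger attack if the signal is long enough. The second is that a *blind* detector, which has no access to the host, can be about as good as a non-blind one.

Both expectations come from the mean squared error, which is tractable but describes perception poorly. More realistic measures weight and pool transform coefficients, and need be neither Euclidean nor additive over samples. We ask what remains true for an arbitrary norm. We pose the question for one-bit (or zero-bit) watermarking, where the detector only decides whether a given watermark is present. The closest earlier results are the following.

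*Merhav and Sabbag [4]; Comesaña, Merhav and Barni [5]:* These works seek embedders and detectors that are optimum in the Neyman–Pearson sense and universal with respect to the host statistics, with the detector confined to prescribed empirical statistics. For a Gaussian host, a Gaussian attack and quadratic distortion, [5] studies the resulting double hypercone. It leaves non-Gaussian settings, more complicated attacks and richer detectors for future work. Furon [6] analyzes the hypercone further.

*Liu and Moulin [7]:* Error exponents of spread spectrum and quantization schemes are compared under quadratic distortion. The blind exponents obtained fall short of the non-blind ones, which raises the question of whether host interference can be removed entirely.

*Cohen and Lapidoth [8]; Erez, Shamai and Zamir [9]:* Costa's conclusion is extended to arbitrary power-limited additive attacks and to arbitrary interference, respectively. The constraints under which the loss vanishes are again quadratic.

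*Somekh-Baruch and Merhav [10]; Moulin and Wang [11]:* Capacities and achievable exponents are found for fixed finite alphabets and per-letter distortion measures. In such models blind detection can be strictly inferior [12]. These formulas do not apply to a general norm on $\mathbb R^n$.

*Zhang et al. [13]:* Watermarks are shown to be removable by an attacker who can run a mixing random walk among outputs of good quality. That attacker need not stay close to the watermarked signal, whereas ours must.

In this paper, the host is an arbitrary vector and one norm constrains both the embedder and the attacker. The attack is additive, independent of the key, and $A\ge2$ times as large as the embedding. We show that the first expectation holds for every norm: a blind scheme attains two error exponents of at least $\exp(-CA^2\ln A)$. To our knowledge, no positive exponent was known in this generality. Replacing the norm by a Euclidean one can cost a factor $\sqrt n$ in amplitude, which leaves no exponent.

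The second expectation fails. For suitable norms, no blind scheme with vanishing false-negative probability has a false-positive exponent above $C\exp(-cA^2)$. A non-blind detector attains about $1/(2A^2)$ for every norm. We do not close the gap between $A^2$ and $A^2\ln A$ for the worst norm.

Section II formulates the problem. Section III constructs the blind scheme, and Section IV proves the upper bound. Section V treats the non-blind case and compares the two. Section VI concludes.

## II. Notation and Problem Formulation

Vectors are written in bold face. The Euclidean norm is $|\cdot|$, its unit ball is $B$, and $\operatorname{dist}$ denotes Euclidean distance. The distortion norm is $\|\cdot\|$, its unit ball is $K$, and $\|\boldsymbol\phi\|_*=\max_{\mathbf w\in K}\langle\mathbf w,\boldsymbol\phi\rangle$. The symbol $\mathbf N$ denotes a standard Gaussian vector in $\mathbb R^n$, and
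$$\omega(T)=\mathbb E\sup_{\mathbf v\in T}\langle\mathbf v,\mathbf N\rangle$$
is the Gaussian width of $T$. The least number of translates of $T'$ that cover $T$ is $\mathcal N(T,T')$. The letters $c,C$ denote positive absolute constants whose values may change.

A *blind scheme* consists of a random secret key $U$, an embedder $f$ and a detection region $\Lambda(U)\subset\mathbb R^n$, all measurable. The key plays the role of the watermark. From the host $\mathbf x$ the embedder produces $\mathbf y=f(\mathbf x,U)$, and it must always satisfy $\|\mathbf y-\mathbf x\|\le1$. The detector receives a forgery $\mathbf s$ and declares the watermark present if $\mathbf s\in\Lambda(U)$. The error probabilities are
$$P_{fp}=\sup_{\mathbf s}\Pr\{\mathbf s\in\Lambda(U)\},\qquad
P_{fn}=\sup_{\mathbf x}\ \sup_{\|\mathbf z\|\le A}\Pr\{f(\mathbf x,U)+\mathbf z\notin\Lambda(U)\}.\tag{1}$$
These definitions cover every joint distribution of host and attack that is independent of the key. Attacks that depend on $\mathbf y$ are considered in Corollary 1. Throughout, $A\ge2$, and the designer knows $A$ and the norm.

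In a *non-blind* scheme the region may also depend on $\mathbf x$. The first supremum in (1) is then over both $\mathbf x$ and $\mathbf s$.

Let $\mathcal K=(K_n)$ be a sequence of unit balls, $K_n\subset\mathbb R^n$. We write $\lambda_{\rm b}(\mathcal K,A)$ for the supremum of those $\lambda\ge0$ for which some blind schemes satisfy $P_{fn}\to0$ and, for all large $n$, $P_{fp}\le e^{-n\lambda}$. The non-blind exponent $\lambda_{\rm nb}(\mathcal K,A)$ is defined in the same way.

## III. Embedding and Detection for an Arbitrary Norm

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $A\ge2$, $\eta=\exp(-CA^2\ln A)$ and $n\ge1/\eta$. For every norm on $\mathbb R^n$ there is a blind scheme with*
$$P_{fp}\le e^{-n\eta},\qquad P_{fn}\le e^{-n\eta}.$$
*If some linear image of $K$ contains $B$ and has Gaussian width at most $M\sqrt n$, where $M\ge1$, the same holds with $\eta=\exp(-CM^2A^2)$.*

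The scheme places a watermark at each of $L$ resolutions. Each receives a fraction $1/\sqrt L$ of the available amplitude, because the layers combine in a Pythagorean manner. The attacker's efforts at different resolutions add linearly, so some layer suffers only a fraction $1/L$ of the attack. That layer survives when $L$ is a large multiple of $A^2$.

### A. Geometric Preparation

We use the following published results, in which $T\subset\mathbb R^n$ is compact.

**(F1)** *Pisier [14, Ch. 7].* For $1\le\alpha<2$, every origin-symmetric convex body has an invertible linear image $K$ such that
$$\max\{\ln\mathcal N(K,tB),\ \ln\mathcal N(B,tK)\}\le\frac{Cn}{(2-\alpha)t^\alpha},\qquad t\ge1.$$
Sharper covering estimates have been found recently [15], but we do not need them.

**(F2)** *Urysohn, Sudakov and Dudley; see [14].* If $T$ is convex, then $\omega(T)\ge\omega(B)(\operatorname{vol}T/\operatorname{vol}B)^{1/n}$. Every $T$ is covered by at most $\exp(C\omega(T)^2/t^2)$ balls of radius $t$ centered in $T$. If $T\subset rB$, then $\omega(T)\le C\int_0^r\sqrt{\ln\mathcal N(T,tB)}\,dt$.

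**(F3)** *Talagrand's majorizing measure theorem [16].* There are sets $T'_j$, $j\ge0$, with at most $2^{2^j}$ points, such that $\sum_j2^{j/2}\operatorname{dist}(\mathbf v,T'_j)\le C\omega(T)$ for every $\mathbf v\in T$.

**(F4)** *Gordon [17].* If $T\subset rB$ and $G$ is a $d\times n$ matrix of independent standard Gaussian variables, then
$$\mathbb E\min_{|\boldsymbol\theta|=1}\max_{\mathbf v\in T}\langle\boldsymbol\theta,G\mathbf v\rangle\ge\omega(T)-r\sqrt d.$$

The watermarking problem is invariant under invertible linear maps, so we are free to choose coordinates.

**Lemma 1.** *Let $L\ge4$ be an integer. For every norm there are coordinates and a radius $r$ such that $\omega_0=\omega(K\cap rB)$ and $m=\omega_0^2/r^2$ have the following properties. First, $m\ge nL^{-CL}$. Second, there are finite sets $T_j$, $j\ge0$, with*
$$\ln\#T_j\le2^{-L-11}m+2^j,\qquad
\sum_{j\ge0}2^{j/2}\operatorname{dist}(\mathbf z,T_j)\le C_1\omega_0\quad\text{for all }\mathbf z\in K,\tag{2}$$
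*where $C_1$ is an absolute constant.*

*Proof.* Apply (F1) with $\alpha=2-2/L$, and put $h(t)=\omega(K\cap tB)$.

For $t=CL$, the ball $B$ is covered by at most $e^n$ translates of $tK$. By symmetry and the Brunn–Minkowski inequality, each translate meets $B$ in volume at most $\operatorname{vol}(B\cap tK)\le t^n\operatorname{vol}(B\cap K)$. Urysohn's inequality therefore gives
$$h(1)\ge c\sqrt n/L.$$
Next apply Dudley's inequality. At radii $\tau\ge1$ use (F1), and at radii $\tau<1$ use $\mathcal N(K,\tau B)\le\mathcal N(K,B)(3/\tau)^n$. This gives
$$h(t)\le CL^{3/2}\sqrt n\,t^{1/L},\qquad t\ge1.$$

Let $r$ maximize $h(t)t^{-2/L}$ over $t\ge1$. The two estimates imply $r^{1/L}\le CL^{5/2}$, and hence $m\ge h(1)^2/r^2\ge nL^{-CL}$. The choice of $r$ also gives
$$h(t)\le\omega_0(t/r)^{2/L},\qquad t\ge r.\tag{3}$$

For $\mathbf v\in K$ we have $(K-\mathbf v)\cap2tB\subset2(K\cap tB)$. By Sudakov's inequality, $K\cap(\mathbf v+2tB)$ is covered by at most $\exp(Ch(t)^2/t^2)$ balls of radius $t$ centered in $K$. Fix $R\ge r$, start from a ball $2^iRB$ containing $K$, and halve the radius repeatedly. We obtain a finite set $T^0\subset K$ with $K\subset T^0+RB$ and
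$$\ln\#T^0\le C\sum_{i\ge0}\frac{h(2^iR)^2}{(2^iR)^2}
\le Cm\sum_{i\ge0}\Big(\frac r{2^iR}\Big)^{2-4/L}\le\frac{2Cmr}R.$$
Take $R=C_22^Lr$, with an absolute constant $C_2$ large enough to make this at most $2^{-L-11}m$. By (3), $h(R)\le4\sqrt{C_2}\,\omega_0$.

Every point of $K$ differs from a point of $T^0$ by an element of $2(K\cap RB)$. Apply (F3) to the latter set and put $T_j=T^0+T_j'$. This proves (2). ∎

### B. The Scheme and Its Error Probabilities

*Proof of Theorem 1.* Use Lemma 1 with $L=\max\{4,\lceil4608\,C_1^2A^2\rceil\}$. If the constant in the definition of $\eta$ is large enough, then
$$2^{-L-11}m\ge(1+\ln L)n\eta\ge1.\tag{4}$$
Define the integer $j_0$ by $2^{j_0}\le2^{-11}m<2^{j_0+1}$. The layers are indexed by $j=j_0-L+1,\dots,j_0$. Each has $2^j>2^{-L-11}m$, so in particular $j\ge0$. Put
$$m_j=32\cdot2^j,\qquad\Delta_j=\frac{\omega_0}{\sqrt{Lm_j}}.$$
Then $\sum_jm_j\le m/16$ and $\ln\#T_j\le m_j/16$.

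*Key.* For each layer, draw an $m_j\times n$ standard Gaussian matrix $G_j$ and a dither $\mathbf V_j$ uniform on $[0,\Delta_j)^{m_j}$, all independently. Let $G$ be the matrix obtained by stacking the $G_j$.

*Embedder.* Let $\mathbf E_j\in[-\Delta_j/2,\Delta_j/2)^{m_j}$ be the vector for which
$$G_j\mathbf x+\mathbf E_j-\mathbf V_j\in\Delta_j\mathbb Z^{m_j},$$
and stack these vectors into $\mathbf E$. Let $\mathbf W$ be the point of least Euclidean norm in $\{\mathbf w\in K:G\mathbf w=\mathbf E\}$. If this set is empty, say that embedding fails and take $\mathbf W=0$. The output is $\mathbf x+\mathbf W$.

*Detector.* Accept $\mathbf s$ if, for some layer $j$ and some $\mathbf t\in AT_j$, at least three quarters of the coordinates of $G_j(\mathbf s-\mathbf t)-\mathbf V_j$ lie within $\Delta_j/4$ of $\Delta_j\mathbb Z$.

For fixed $\mathbf s$, $j$ and $\mathbf t$, the dither makes each coordinate pass independently with probability $1/2$. Hoeffding's inequality gives
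$$P_{fp}\le\sum_j\#T_j\,e^{-m_j/8}\le\sum_je^{-m_j/16}.\tag{5}$$

We next bound the probability that embedding fails. We always have $|\mathbf E|^2\le\sum_jm_j\Delta_j^2/4=\omega_0^2/4$. For $T=K\cap rB$, the min–max in (F4) is the radius of the largest centered ball contained in $G(T)$. Its mean is at least $3\omega_0/4$, and it is an $r$-Lipschitz function of the entries of $G$. By Gaussian concentration it falls below $\omega_0/2$ with probability at most $e^{-m/32}$. Embedding fails with at most this probability.

Finally, fix $\mathbf z\in AK$. By (2), there are a layer $j$ and a point $\mathbf t\in AT_j$, depending only on $\mathbf z$, with
$$|\mathbf z-\mathbf t|\le\frac{C_1A\omega_0}{L2^{j/2}}\le\frac{\Delta_j}{12}.$$
If embedding succeeds and $\mathbf s=\mathbf x+\mathbf W+\mathbf z$, then $G_j(\mathbf s-\mathbf t)-\mathbf V_j$ is congruent to $G_j(\mathbf z-\mathbf t)$ modulo $\Delta_j$. The coordinates of $G_j(\mathbf z-\mathbf t)$ are independent. By Chebyshev's inequality, each exceeds $\Delta_j/4$ in magnitude with probability at most $1/9$. By Hoeffding's inequality, more than a quarter do so with probability at most $e^{-m_j/32}$. Therefore
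$$P_{fn}\le e^{-m/32}+\max_je^{-m_j/32}.\tag{6}$$
Both (5) and (6) are at most $L\exp(-2^{-L-11}m)$, which is at most $e^{-n\eta}$ by (4).

For the second assertion, take $r=1$, so that $\omega_0=\omega(B)$ and $m\ge n/2$. Applying (F3) directly to $K$ gives (2) with $CM$ in place of $C_1$. The same construction then works with $L$ of order $M^2A^2$. ∎

### C. Discussion

Each layer is an instance of spread-transform dither modulation [3], followed by an exhaustive search of the kind used against desynchronization [18]. Here the search removes the part of the attack that has large energy but small entropy. For the Euclidean norm, one layer with $T_j=\{0\}$ and about $cn/A^2$ rows suffices, and both exponents are at least $c/A^2$.

An attacker who sees $\mathbf y$ and also knows the host can simply restore it. Uncertainty about the host prevents this.

**Corollary 1.** *Let the host be independent of the key and have a density $p$ such that $p(\mathbf x+\mathbf w)\le e^{n\eta/2}p(\mathbf x)$ for all $\mathbf x$ and all $\mathbf w\in K$. Let the attacker observe only $\mathbf y$ and produce any $\mathbf s$ with $\|\mathbf s-\mathbf y\|\le A$. Then the scheme of Theorem 1 has false-negative probability at most $e^{-n\eta/2}$.*

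*Proof.* By conditioning on the attacker's randomness, we may write $\mathbf s=\mathbf y+\mathbf z(\mathbf y)$. Owing to the dither, $(G,\mathbf E)$ is independent of the host, and it determines $\mathbf W$. The event bounded in (6), which we call $\mathcal F(\mathbf z)$, depends only on $(G,\mathbf E)$ and $\mathbf z$. The false-negative probability is thus at most
$$\mathbb E\int p(\mathbf y-\mathbf W)1_{\mathcal F(\mathbf z(\mathbf y))}\,d\mathbf y
\le e^{n\eta/2}\int p(\mathbf y)\Pr\{\mathcal F(\mathbf z(\mathbf y))\}\,d\mathbf y\le e^{-n\eta/2}.\qquad∎$$

The hypothesis holds for the density proportional to $\exp(-n\eta\|\mathbf x\|/2)$ and for its convolution with any distribution. Under this density $\mathbb E\|\mathbf X\|=2/\eta$, so the required host-to-watermark ratio does not grow with $n$.

## IV. An Upper Bound on the False-Positive Exponent

The exponent in Theorem 1 decreases very quickly with $A$. We now show that this is unavoidable.

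**Theorem 2.** *There is a sequence of unit balls $\mathcal K^*=(K_n)$ such that, for every $A\ge2$,*
$$e^{-CA^2}\le\lambda_{\rm b}(\mathcal K^*,A)\le Ce^{-cA^2}.\tag{7}$$
*More precisely, let $L=\lfloor((A-2)/66)^2\rfloor$ and $\lambda>2117\cdot2^{-L}$. Every sequence of blind schemes for $\mathcal K^*$ with $P_{fp}\le e^{-n\lambda}$ satisfies*
$$\liminf_{n\to\infty}P_{fn}\ge\delta,\qquad\text{where }\delta=\tfrac12(L+14)^{-(L+1)}.\tag{8}$$
*Assertion (8) remains true if $P_{fp}$ and $P_{fn}$ are replaced by the smaller quantities*
$$P^G_{fp}=\sup_{\sigma>0}\Pr\{\sigma\mathbf N\in\Lambda(U)\},\qquad
P^G_{fn}=\sup_{\sigma>0}\sup_{\|\mathbf z\|\le A}\Pr\{f(\sigma\mathbf N,U)+\mathbf z\notin\Lambda(U)\}.$$

The last assertion means that the bound already holds for a white Gaussian host whose variance is unknown and unrestricted.

The norm will contain codebooks of many sizes that imitate Gaussian noise, with larger Euclidean amplitude for the smaller codebooks. The main difficulty is that the embedder may use these codebooks too. We show that it gains almost nothing from them, and then use them to build the attack.

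### A. The Norm

**Lemma 2.** *Let $n$ be large, and let $k$ be a power of two in $[n/\ln n,\ n\ln n]$. There is a set $\mathcal C_k\subset\mathbb R^n$ of $\lceil e^k\rceil$ codewords with the following properties.*

1. *Every $\mathbf c\in\mathcal C_k$ has $|\mathbf c|\le\sqrt n+2\sqrt k$.*
2. *For each unit vector $\boldsymbol\theta$, at most $n/k$ codewords satisfy $|\langle\mathbf c,\boldsymbol\theta\rangle|\ge3\sqrt k$.*
3. *For $|\boldsymbol\xi|\le n^2$, the characteristic function of the uniform distribution on $\mathcal C_k$ differs from $e^{-|\boldsymbol\xi|^2/2}$ by at most $e^{-k/3}$.*

*Proof.* Draw independent standard Gaussian codewords, and recall that $\Pr\{|\mathbf N|\ge\sqrt n+a\}\le e^{-a^2/2}$. Property 1 fails with probability at most $2e^{-k}$.

Put $q=\lceil n/k\rceil$. If property 2 fails, some signed sum of $q$ distinct codewords, divided by $\sqrt q$, has length at least $3\sqrt{qk}\ge\sqrt n+2\sqrt{qk}$. Each such normalized sum is standard Gaussian. The probability of failure is therefore at most $(4e^k)^qe^{-2qk}\le4e^{-k}$.

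For property 3, take an $e^{-k}$-net of $n^2B$ with at most $(3n^2e^k)^n$ points. At each point, Hoeffding's inequality bounds the probability of a deviation greater than $e^{-k/3}/2$ by $4\exp(-e^{k/3}/32)$. The union bound tends to zero. Under property 1, the difference of the two characteristic functions is $(n+1)$-Lipschitz, which extends the estimate from the net to the ball. ∎

Let $\mathcal V$ consist of the vectors $\pm\sqrt{n/k}\,\mathbf c$, for all these $k$ and all $\mathbf c\in\mathcal C_k$. Define
$$K_n=\operatorname{conv}(\sqrt nB\cup\mathcal V).$$
For the finitely many small $n$, take any norm. There are at most $\ln n$ values of $k$. With $b=3\sqrt{n\ln n}$, Lemma 2 gives
$$\max_{\mathbf v\in\mathcal V}|\mathbf v|\le b,\qquad
\#\{\mathbf v\in\mathcal V:\langle\mathbf v,\boldsymbol\phi\rangle>3\sqrt n|\boldsymbol\phi|\}\le\ln^2n\quad\text{for every }\boldsymbol\phi.\tag{9}$$

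We also have $\omega(K_n)\le7n$ for large $n$. Indeed, the vectors with $k\ge n$ lie in $3\sqrt nB$. For each $k<n$ there are at most $e^{2k}$ vectors, of length at most $3n/\sqrt k$, so their Gaussian width is at most $6n$. By Gaussian concentration, taking the maximum over these sets and $3\sqrt nB$ adds at most $b\sqrt{2\ln(1+\ln n)}=o(n)$. The lower bound in (7) now follows from Theorem 1 with $M=7$.

### B. A Constraint on Every Embedder

Let $\mathbb T=\mathbb R^n/\ell\mathbb Z^n$, with uniform probability measure $\mu$. Densities on $\mathbb T$ are taken with respect to $\mu$. Let $\boldsymbol\beta_t$ be a standard Brownian motion in $\mathbb R^n$, independent of all other variables, and put $t_j=2^j$.

**Lemma 3.** *Fix $L\ge0$ and let $n\ge n_0(L)$. Let $\ell>0$ be arbitrary. Let $\mathbf X$ be uniform on $\mathbb T$, and let $\mathbf W\in K_n$ have any joint distribution with $\mathbf X$. If $p_j$ is the density of $\mathbf X+\mathbf W+\boldsymbol\beta_{t_j}$ on $\mathbb T$, then*
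$$\sum_{j=0}^Lt_j\int p_j\ln p_j\,d\mu\le528\,n.$$

For $\mathbf W\in\sqrt nB$, a bound of this type follows from the description of the heat equation as a Wasserstein gradient flow [19]. The point here is that the long vectors in $\mathcal V$ affect only the constant, which does not depend on $L$.

*Proof.* For $\theta\in[0,1]$, let $\mathbf S_j=\mathbf X+\theta\mathbf W+\boldsymbol\beta_{t_j}$. During this proof $p_j$ denotes its density, which is positive and smooth in both $\theta$ and the space variable. Put
$$D_j=\int p_j\ln p_j\,d\mu,\quad
\boldsymbol\rho_j=\nabla\ln p_j(\mathbf S_j),\quad
H_j=\nabla^2\ln p_j(\mathbf S_j),\quad J_j=\mathbb E|\boldsymbol\rho_j|^2,$$
$$F(\theta)=\sum_{j=0}^Lt_jD_j,\qquad\boldsymbol\Phi_j=\sum_{i=j}^Lt_i\boldsymbol\rho_i.$$
We have $F(0)=0$. Differentiation and integration by parts give $dD_j/d\theta=\mathbb E\langle\mathbf W,\boldsymbol\rho_j\rangle$, so
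$$F'(\theta)=\mathbb E\langle\mathbf W,\boldsymbol\Phi_0\rangle\le\mathbb E\|\boldsymbol\Phi_0\|_*.\tag{10}$$
We bound the right side for fixed $\theta$.

*Step 1: Euclidean estimates.* Differentiation commutes with convolution. Together with the Markov property, this gives $\boldsymbol\rho_{j+1}=\mathbb E[\boldsymbol\rho_j\mid\mathbf S_{j+1},\dots,\mathbf S_L]$. The same relation at intermediate times shows that Fisher information decreases along the heat flow. By de Bruijn's identity, the divergence decreases at a rate equal to half the Fisher information. Hence $D_{j-1}\ge D_{j-1}-D_j\ge t_jJ_j/4$.

Also, $\boldsymbol\rho_j=-\mathbb E[\boldsymbol\beta_{t_j}\mid\mathbf S_j]/t_j$, so $J_0\le n$. Therefore
$$\sum_{j=0}^Lt_j^2J_j\le n+8F.\tag{11}$$

Set $\boldsymbol\rho_{L+1}=0$ and $\mathbf M_j=\sum_{i=j}^Lt_i(\boldsymbol\rho_i-\boldsymbol\rho_{i+1})$. The sequence $\mathbf M_L,\dots,\mathbf M_0$ is a martingale, and $\mathbb E|\mathbf M_0|^2\le\sum_it_i^2J_i$. Summation by parts gives $\boldsymbol\Phi_j=2\mathbf M_j-t_j\boldsymbol\rho_j$. Doob's $L^2$ inequality and (11) yield
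$$\mathbb E\max_j|\boldsymbol\Phi_j|\le5\sqrt{n+8F}.\tag{12}$$

*Step 2: The Hessian.* Omit the index $j$, and put $a=\Delta p/p$, where $\Delta$ is the Laplacian. As functions on $\mathbb T$, we have $\Delta\boldsymbol\rho=\nabla a-2H\boldsymbol\rho$. Write $|H|$ for the Frobenius norm. Integration by parts gives
$$\mathbb E|H|^2=-\mathbb E\langle\boldsymbol\rho,\Delta\boldsymbol\rho+H\boldsymbol\rho\rangle
=-\mathbb E\langle\boldsymbol\rho,\nabla a\rangle+\mathbb E\langle\boldsymbol\rho,H\boldsymbol\rho\rangle
=\mathbb Ea^2-\tfrac12\mathbb E[a|\boldsymbol\rho|^2].$$
Now $a(\mathbf S)=\mathbb E[\,|\boldsymbol\beta_t|^2/t^2-n/t\mid\mathbf S]$ and $t\ge1$. Jensen's inequality gives $\mathbb Ea^2\le2n$ and $\mathbb E|\boldsymbol\rho|^4\le n(n+2)$. Thus $\mathbb E|H|^2\le4n^{3/2}$, and $\mathcal H=\sum_jt_j|H_j|$ satisfies
$$\mathbb E\mathcal H\le2^{L+2}n^{3/4}.\tag{13}$$

*Step 3: The contribution of $\mathcal V$.* Define
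$$R_j=3\sqrt n\max_{j\le i\le L}|\boldsymbol\Phi_i|,\qquad
e_{j,\mathbf v}=\langle\mathbf v,\boldsymbol\Phi_j\rangle-R_j,\qquad
\varepsilon_j=\max_{\mathbf v\in\mathcal V}(e_{j,\mathbf v})_+,$$
with all three equal to zero for $j=L+1$. By the definition of $K_n$,
$$\|\boldsymbol\Phi_0\|_*\le R_0+\varepsilon_0.\tag{14}$$
We claim that $\mathbb E\varepsilon_0=o(n)$. Let $\tau=n^{7/8}$ and $\chi(x)=\min\{1,x_+/\tau\}$, and put
$$g_{j,\mathbf v}=\chi(e_{j,\mathbf v})\,\chi(\langle\mathbf v,\boldsymbol\rho_j\rangle),\qquad
\Xi_j=\sum_{\mathbf v\in\mathcal V}\langle\mathbf v,\boldsymbol\rho_j\rangle g_{j,\mathbf v}.$$
Every term of $\Xi_j$ is nonnegative.

Condition on the Brownian increments after time $t_j$, which are independent of $\mathbf S_j$. Then $g_{j,\mathbf v}$ is a Lipschitz function of $\mathbf S_j$ alone. Integration by parts gives
$$\mathbb E[\langle\mathbf v,\boldsymbol\rho_j\rangle g_{j,\mathbf v}]=-\mathbb E\,\partial_{\mathbf v}g_{j,\mathbf v},$$
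where $\partial_{\mathbf v}$ is the derivative as $\mathbf S_j,\dots,\mathbf S_L$ move together along $\mathbf v$.

For $i\ge j$ we have $|\partial_{\mathbf v}\boldsymbol\Phi_i|\le b\mathcal H$. Consequently, almost everywhere,
$$|\partial_{\mathbf v}e_{j,\mathbf v}|\le2b^2\mathcal H,\qquad
|\partial_{\mathbf v}\langle\mathbf v,\boldsymbol\rho_j\rangle|\le b^2\mathcal H,\qquad
|\partial_{\mathbf v}g_{j,\mathbf v}|\le3b^2\mathcal H/\tau.$$
Where $e_{j,\mathbf v}\le0$, the function $g_{j,\mathbf v}$ takes its minimum value, so its derivative is zero whenever it exists. By (9), at each point at most $\ln^2n$ vectors have $e_{j,\mathbf v}>0$. Using (13), we obtain
$$\mathbb E\Xi_j\le\frac{3b^2\ln^2n}{\tau}\,\mathbb E\mathcal H\le C2^Ln^{7/8}\ln^3n.\tag{15}$$

Since $R_j\ge R_{j+1}$, we have $e_{j,\mathbf v}\le e_{j+1,\mathbf v}+t_j\langle\mathbf v,\boldsymbol\rho_j\rangle$. If both $e_{j,\mathbf v}$ and $\langle\mathbf v,\boldsymbol\rho_j\rangle$ exceed $\tau$, then $g_{j,\mathbf v}=1$ and so $\langle\mathbf v,\boldsymbol\rho_j\rangle\le\Xi_j$. Otherwise one of them is at most $\tau$. In all cases,
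$$\varepsilon_j\le\varepsilon_{j+1}+t_j(\tau+\Xi_j).$$
Summing over $j$ and using (15) gives $\mathbb E\varepsilon_0\le C4^Ln^{7/8}\ln^3n$. This is at most $n$ when $n\ge n_0(L)$.

*Step 4: Integration.* By (10), (12) and (14),
$$F'\le15\sqrt{n(n+8F)}+n\le16\sqrt{n(n+8F)}.$$
The derivative of $\sqrt{n+8F}$ is therefore at most $64\sqrt n$. It follows that $n+8F(1)\le65^2n$, that is, $F(1)\le528n$. ∎

### C. The Attack

*Proof of Theorem 2.* It remains to prove (8) for $P^G_{fp}$ and $P^G_{fn}$, since this implies the upper bound in (7).

*Step 1: Reduction to the torus.* Let $\mathbf X$ be uniform on $Q=[0,\ell)^n$, which we identify with $\mathbb T$. Choose $\ell$ so large that $\mathbf X+(A+1)K_n\subset Q$ with probability at least $1-1/n$. Let $\mathbf X_0=\sigma\mathbf N$ be independent of $(\mathbf X,U)$. Choose $\sigma$ so large that the laws of $\mathbf X_0+\mathbf X$ and $\mathbf X_0$ differ by at most $e^{-n\lambda}$ in total variation. Put
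$$\mathbf W=f(\mathbf X_0+\mathbf X,U)-\mathbf X_0-\mathbf X,\qquad
\Lambda'=\{\mathbf s\in Q:\mathbf X_0+\mathbf s\in\Lambda(U)\}.$$
Then $\mathbb E\mu(\Lambda')\le2e^{-n\lambda}$. For any independent noise $\mathbf Z$, with addition on $\mathbb T$,
$$\Pr\{\mathbf X+\mathbf W+\mathbf Z\notin\Lambda'\}\le P^G_{fn}+\Pr\{\|\mathbf Z\|>A\}+o(1).\tag{16}$$

*Step 2: Choice of codebooks.* Let $\mathbf S_j=\mathbf X+\mathbf W+\boldsymbol\beta_{t_j}$, and let $p_j$ be its conditional density given $(U,\mathbf X_0)$. Put $I_j=(\ln p_j(\mathbf S_j))_+$. Apply Lemma 3 conditionally and use $p\ln p\ge-1$. For large $n$, this gives $\mathbb E\sum_jt_jI_j\le529n$. Thus $\sum_jt_jI_j\le1058n$ with probability at least $1/2$.

On this event, round $2I_j+n/((L+1)t_j)$ up to a power of two, $k_j$. Then
$$t_jk_j\ge\frac n{L+1},\qquad\sum_{j=0}^Lt_jk_j\le4234n.\tag{17}$$
Each $k_j$ has at most $L+14$ possible values. Hence there is a *deterministic* vector $(k_0,\dots,k_L)$ of powers of two, satisfying (17), for which
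$$\Pr\{p_j(\mathbf S_j)\le e^{k_j/2}\text{ for all }j\le L\}\ge\delta.\tag{18}$$
For large $n$, all the $k_j$ lie in the range of Lemma 2.

Let $\mathbf C_j$ be uniform on $\mathcal C_{k_j}$, and let $\mathbf N'$ and $\mathbf N_j$ be standard Gaussian, all independent of each other and of the preceding variables. The attack is
$$\mathbf Z=\mathbf N'+\sum_{j=0}^{L-1}\mathbf Z_j,\qquad
\mathbf Z_j=\sqrt{t_j-1/n}\;\mathbf C_j+\mathbf N_j/\sqrt n.$$
Its Gaussian part has variance $1+L/n$ per coordinate, so it lies in $2\sqrt nB\subset2K_n$ with probability tending to one. Also, $\|\mathbf C_j\|\le\sqrt{k_j/n}$. By (17) and the Cauchy–Schwarz inequality, with probability tending to one,
$$\|\mathbf Z\|\le2+\sum_{j<L}\sqrt{t_jk_j/n}\le2+66\sqrt L\le A.\tag{19}$$

*Step 3: The codebooks imitate Gaussian noise.* Let $\nu_j$ be the law of $\mathbf Z_j$, and let $\gamma_j$ be the law of $\sqrt{t_j}\,\mathbf N$. Their characteristic functions differ by at most $e^{-k_j/3}$ everywhere. For $\sqrt{t_j}|\boldsymbol\xi|\le n^2$ this is property 3 of Lemma 2. For other $\boldsymbol\xi$ the difference is at most $2\exp(-n^3/(2t_j))$, which is smaller for large $n$. Parseval's identity on $\mathbb T$ therefore gives, for every $q\in L^2(\mu)$,
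$$\int|q*\nu_j-q*\gamma_j|\,d\mu\le e^{-k_j/3}\Big(\int q^2d\mu\Big)^{1/2}.\tag{20}$$

Condition on $(U,\mathbf X_0)$ and define
$$q_0=p_0\,1\{p_0\le e^{k_0/2}\},\qquad
q_{j+1}=(q_j*\gamma_j)\,1\{p_{j+1}\le e^{k_{j+1}/2}\}.$$
Since $t_{j+1}-t_j=t_j$, the function $q_j$ is the density of $\mathbf S_j$ restricted to the event that the constraints in (18) hold up to index $j$. In particular,
$$q_j\le\min\{p_j,e^{k_j/2}\},\qquad\int q_j^2\,d\mu\le e^{k_j/2},\qquad\mathbb E\int q_L\,d\mu\ge\delta.$$

Put $\tilde p_0=p_0$ and $\tilde p_{j+1}=\tilde p_j*\nu_j$. Then $\tilde p_L$ is the conditional density of $\mathbf X+\mathbf W+\mathbf Z$. We have
$$q_{j+1}-\tilde p_{j+1}\le(q_j*\gamma_j-q_j*\nu_j)+(q_j-\tilde p_j)*\nu_j.$$
Starting from $q_0\le\tilde p_0$ and applying (20) inductively gives
$$\int(q_L-\tilde p_L)_+\,d\mu\le\sum_{j<L}e^{-k_j/12}=o(1),$$
uniformly in $(U,\mathbf X_0)$. Therefore
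$$\Pr\{\mathbf X+\mathbf W+\mathbf Z\notin\Lambda'\}
\ge\mathbb E\int_{\mathbb T\setminus\Lambda'}q_L\,d\mu-o(1)
\ge\delta-2e^{k_L/2-n\lambda}-o(1).$$
By (17), $k_L/2\le2117\cdot2^{-L}n$, so the exponential term tends to zero. Together with (16) and (19), this proves (8). ∎

### D. Discussion

The attack is a form of channel resolvability [20]. Estimate (20) uses the Fourier argument familiar from random Cayley graphs [21]. Its uniformity in $q$ matters because the scheme is designed after the codebooks, which are part of the norm, have been fixed.

The proof also explains how the host interferes. From the viewpoint of a blind detector, the host already supplies almost all the entropy of the forgery. The attacker needs to supply only an amount comparable to the evidence for the watermark that remains. As this evidence decreases, smaller codebooks suffice, and the norm allows them a larger amplitude. With probability bounded away from zero, a budget of order $\sqrt L$ then has the effect of Gaussian noise of variance $2^L$.

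## V. The Non-Blind Case

When the detector can subtract the host, the worst norm is the Euclidean one.

**Theorem 3.** *Let $A\ge2$ and $0<\lambda<\frac12\ln(1+A^{-2})$. There is $\epsilon>0$ such that, for all large $n$, every norm on $\mathbb R^n$ admits a non-blind scheme with $P_{fp}\le e^{-n\lambda}$ and $P_{fn}\le e^{-n\epsilon}$. For the Euclidean norms, $\lambda_{\rm nb}=\frac12\ln(1+A^{-2})$.*

*Proof.* For $\alpha>1$, the Rényi entropy power of a random vector with density $p$ is $\mathcal P_\alpha=(\int p^\alpha)^{-2/(n(\alpha-1))}$. Bobkov and Chistyakov [22] proved that, for independent vectors,
$$\mathcal P_\alpha(\mathbf U+\mathbf Z)\ge\kappa_\alpha\,[\mathcal P_\alpha(\mathbf U)+\mathcal P_\alpha(\mathbf Z)],\qquad\kappa_\alpha=\alpha^{1/(\alpha-1)}/e.$$
Since $\kappa_\alpha\to1$ as $\alpha\downarrow1$, we can choose $\alpha$ and $\lambda_1$ so that
$$\lambda<\lambda_1<\lambda_2:=\tfrac12\ln[\kappa_\alpha(1+A^{-2})].$$
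Put $\epsilon=(\alpha-1)(\lambda_2-\lambda_1)/2$.

Let the key $\mathbf U$ be uniform on $K$, and embed by $\mathbf y=\mathbf x+\mathbf U$. For a Borel set $T\subset AK$, let $\varphi_T(\mathbf v)=\Pr\{\mathbf v-\mathbf U\in T\}$. If $T$ has positive volume and $\mathbf Z$ is uniform on $T$, then $\mathbf U+\mathbf Z$ has density $\varphi_T/\operatorname{vol}T$. Since $\operatorname{vol}T\le A^n\operatorname{vol}K$, the entropy power inequality gives
$$\mathbb E\,\varphi_T(\mathbf U+\mathbf Z)^{\alpha-1}\le e^{-n(\alpha-1)\lambda_2}.$$
By two applications of Markov's inequality, the set
$$T^\sharp=\big\{\mathbf z\in T:\Pr\{\varphi_T(\mathbf U+\mathbf z)>e^{-n\lambda_1}\}>e^{-n\epsilon}\big\}$$
has volume at most $e^{-n\epsilon}\operatorname{vol}T$. Moreover, $T^\sharp$ is empty if $\operatorname{vol}T\le e^{-n\lambda_1}\operatorname{vol}K$, because then $\varphi_T\le e^{-n\lambda_1}$ everywhere.

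Define $T_0=AK$ and $T_{i+1}=T_i^\sharp$. With $i_0=\lceil(\lambda_1+\ln A)/\epsilon\rceil$, the set $T_{i_0+1}$ is empty. The detector accepts if, for some $i\le i_0$,
$$\mathbf s-\mathbf x-\mathbf U\in T_i\quad\text{and}\quad\varphi_{T_i}(\mathbf s-\mathbf x)\le e^{-n\lambda_1}.$$
Then $P_{fp}\le(i_0+1)e^{-n\lambda_1}\le e^{-n\lambda}$ for large $n$. Every $\mathbf z\in AK$ lies in some $T_i\setminus T_{i+1}$, so $P_{fn}\le e^{-n\epsilon}$.

For the Euclidean converse, take $K=\sqrt nB$, $\mathbf x=0$ and $\mathbf S=f(0,U)+a\mathbf N$, with $0<a<A$. Then $I(U;\mathbf S)\le\frac n2\ln(1+a^{-2})$. If $P_{fn}\to0$, the acceptance event has probability tending to one under the joint law of $(U,\mathbf S)$. Under the product of the marginals it has probability at most $P_{fp}$. The data processing inequality gives
$$(1-o(1))\ln(1/P_{fp})\le I(U;\mathbf S)+\ln2.$$
Letting $n\to\infty$ and then $a\uparrow A$ completes the proof. ∎

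The three theorems can be summarized as follows.

**Corollary 2.** *For every $A\ge2$, with infima over all sequences of norms,*
$$e^{-CA^2\ln A}\le\inf_{\mathcal K}\lambda_{\rm b}(\mathcal K,A)\le Ce^{-cA^2},\qquad
\inf_{\mathcal K}\lambda_{\rm nb}(\mathcal K,A)=\tfrac12\ln(1+A^{-2}).$$
*The same statements hold for blind and non-blind multi-bit capacity, in nats per sample. Here the decoding error is averaged over the message and a shared key, and maximized over $\mathbf x$ and $\mathbf z$ as in (1).*

*Proof.* Only the statement about capacity needs an argument. Given a one-bit scheme, assign an independent key to each of $M$ messages, and decode to the unique message whose detector accepts. The error probability is at most $P_{fn}+(M-1)P_{fp}$.

Conversely, given a code with $M$ messages, include a uniformly drawn message in the key and use its decoding region as $\Lambda$. Then $P_{fp}\le1/M$, and $P_{fn}$ is the decoding error probability. The two capacities therefore equal $\lambda_{\rm b}$ and $\lambda_{\rm nb}$. ∎

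## VI. Conclusions

We studied one-bit watermarking with a secret key, an arbitrary host, and key-independent additive attacks bounded in an arbitrary norm. For every norm and every fixed attack-to-embedding ratio, a blind scheme makes both error probabilities exponentially small. Host interference, however, cannot be cancelled in general. For the norms of Section IV, the blind false-positive exponent is $\exp(-\Theta(A^2))$, while the non-blind exponent is at least of order $A^{-2}$.

Several questions remain open. The factor $\ln A$ enters only through Lemma 1, and improving its bound to $m\ge ne^{-CL}$ would remove it. Our constants are large and our detector performs an exponential search, so an efficient scheme would be of interest. The norms of Section IV come from a random construction, and it remains to determine the price of blind detection for specific perceptual models, including those that depend on the content.

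## References

[1] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[2] I. J. Cox, M. L. Miller, and A. L. McKellips, "Watermarking as communications with side information," *Proc. IEEE*, vol. 87, 1999.

[3] B. Chen and G. W. Wornell, "Quantization index modulation: A class of provably good methods for digital watermarking and information embedding," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[4] N. Merhav and E. Sabbag, "Optimal watermark embedding and detection strategies under limited detection resources," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] P. Comesaña, N. Merhav, and M. Barni, "Asymptotically optimum universal one-bit watermarking for Gaussian covertexts and Gaussian attacks," arXiv:0803.3880, 2008.

[6] T. Furon, "Watermarking error exponents in the presence of noise: The case of the dual hypercone detector," in *Proc. ACM IH&MMSec*, 2019.

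[7] T. Liu and P. Moulin, "Error exponents for one-bit watermarking," in *Proc. IEEE ICASSP*, 2003.

[8] A. S. Cohen and A. Lapidoth, "The Gaussian watermarking game," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[9] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[10] A. Somekh-Baruch and N. Merhav, "On the capacity game of public watermarking systems," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[11] P. Moulin and Y. Wang, "Capacity and random-coding exponents for channel coding with side information," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[12] R. J. Barron, B. Chen, and G. W. Wornell, "The duality between information embedding and source coding with side information and some applications," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[13] H. Zhang et al., "Watermarks in the sand: Impossibility of strong watermarking for generative models," arXiv:2311.04378, 2023.

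[14] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[15] G. Paouris and R. Pathak, "Optimal mean width and metric entropy estimates for convex bodies," arXiv:2607.29522, 2026.

[16] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014, ch. 2.

[17] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[18] M. Barni, "Effectiveness of exhaustive search and template matching against watermark desynchronization," *IEEE Signal Process. Lett.*, vol. 12, 2005.

[19] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[20] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[21] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures & Algorithms*, vol. 5, 1994.

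[22] S. G. Bobkov and G. P. Chistyakov, "Entropy power inequality for the Rényi entropy," *IEEE Trans. Inf. Theory*, vol. 61, 2015.
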